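\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\proj}{\mathrm{P}}
\DeclareMathOperator{\spn}{span}

\title{A Sharp Linear Programming Bound for Projection onto\\ Multi-view Cardinality Constrained Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang et al.\ proved that a linear program (LP) gives the exact projection onto a set defined by one global cardinality constraint and two families of disjoint groups. We extend their theorem to any number $d\ge2$ of families, and we allow groups within a family to be nested. Every solution of the same LP can be rounded in polynomial time to a feasible support that keeps a fraction $1/(d-1)$ of its value. The case $d=2$ is their theorem, and the constant is optimal whenever $d-1$ is a prime power. The proof works for arbitrary matroids. It therefore gives the conjectured bound $d-1$ on the integrality gap of weighted $d$-matroid intersection, which to our knowledge was known only for $d\le3$. We also determine exactly which overlap patterns admit this guarantee. If each coordinate lies in at most $d$ groups besides the global one, it holds for all inputs and budgets if and only if the groups contain no odd cycle ($d=2$) or no projective plane of order $d-1$ ($d\ge3$).
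\end{abstract}

\section{Introduction}

Many sparse models limit the number of nonzeros in several overlapping groups of variables at once. Given a family $\G$ of subsets of $[p]=\{1,\dots,p\}$ and nonnegative integer budgets $s^g$, such a model minimizes a loss over
\[
\Omega=\{w\in\R^p:\ \|w_g\|_0\le s^g\ \text{ for all } g\in\G\}.
\]
Hard thresholding methods for this problem repeatedly compute a projection
\begin{equation}\label{eq:proj}
\proj_\Omega(v)\in\arg\min_{w\in\Omega}\|w-v\|^2 .
\end{equation}

Yang et al.\ \cite{yang} studied the three-view cardinality structure (TVCS), in which $\G$ consists of $[p]$ and two families of pairwise disjoint groups. Their Theorem~2 says that the natural LP relaxation of \eqref{eq:proj} then has integer vertices. One more family makes the projection NP-hard, since it encodes three-dimensional matching. We ask how accurate the LP remains beyond TVCS, and consider two extensions.

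\begin{definition}[Multi-view structure]
A family of sets is \emph{laminar} if any two members are disjoint or nested. We say that $\G$ has $d$ \emph{local views} if $\G=\{[p]\}\cup\G_1\cup\dots\cup\G_d$ with every $\G_i$ laminar.
\end{definition}

\begin{definition}[Overlap and obstruction]\label{def:obs}
Let $d\ge2$. Sets $E_1,\dots,E_m\subseteq[p]$ have \emph{overlap at most $d$} if each coordinate lies in at most $d$ of them. A \emph{$d$-obstruction} in such a family is a set $Q\subseteq[p]$ for which the nonempty sets $E_i\cap Q$ are
\begin{itemize}
\item the edges of an odd cycle with vertex set $Q$, if $d=2$;
\item the lines of a projective plane of order $d-1$ with point set $Q$, if $d\ge3$.
\end{itemize}
We put $\alpha=d-1$ if there is no $d$-obstruction, and $\alpha=d-1+1/d$ otherwise.
\end{definition}

The applications in \cite{yang} lead naturally to these structures.
\begin{itemize}
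\item \textbf{Recommendation.} Quotas by author, by topic and subtopic, and by publisher and imprint form three local views, two of them nested.
\item \textbf{Crowdsourcing.} Limits on workers and teams, on tasks and projects, on days and weeks, and on equipment form four local views.
\end{itemize}

We prove that the LP overestimates $\|\proj_\Omega(v)\|^2$ by a factor of at most $d-1$ for $d$ local views, and at most $\alpha$ for arbitrary groups of overlap at most $d$. The global budget costs nothing in either case. Both statements come from one rounding theorem for matroids, and examples show that the constants are sharp.

\section{Related Works}

For two local views, integrality follows from the matroid intersection theorem of Edmonds \cite{edmonds}. The TVCS projection is also a minimum-cost flow problem, so almost-linear time algorithms apply to polynomially bounded integer data \cite{chen}. Explicit rates for first-order methods on totally unimodular programs appear in \cite{cole,hinder}. These algorithms improve the speed of solving the LP, while our subject is its accuracy.

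With unit budgets and no global constraint, a feasible support is a hypergraph matching. For unit weights, F\"uredi \cite{furedi} proved the gap bound $d-1+1/d$, and the bound $d-1$ when $d\ge3$ and no projective plane is present. F\"uredi, Kahn and Seymour \cite{fks} extended the first bound to weights. Chan and Lau \cite{chanlau} gave weighted rounding algorithms, with factor $d-1$ in the $d$-partite case. Parekh and Pritchard \cite{pp} treated general budgets. These results count every group containing a coordinate, so each level of nesting increases $d$.

For $d$ arbitrary matroids, the greedy algorithm gives gap at most $d$, and $d-1$ is known for unit weights \cite{lrs}. The weighted bound $d-1$ is a known conjecture; see \cite{lsv13,losz,abgk}. Linhares, Olver, Swamy and Zenklusen \cite{losz} proved it for $d=3$, and Aharoni, Berger, Guo and Kotlar \cite{abgk} proved it for partition matroids. We know of no earlier proof for general matroids with $d\ge4$, or of a weighted matroid version of F\"uredi's theorem on planes. We recall, but could not verify, a recent announcement of the weighted matroid bound $d-1+1/d$, so we claim no priority for that weaker constant.

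Other algorithms compare their output with the integer optimum \cite{lsv10,settling}, and for large $d$ they reach ratios below $d-1$. Such guarantees do not bound the gap of the LP, and we do not claim to improve them.

Our proof borrows three ideas. Counting tight constraints to find a large coordinate comes from \cite{furedi,lrs}, and its use with the local ratio method follows \cite{chanlau}. The pricing rule \eqref{eq:price} is that of Garg, Jordan and Svensson \cite{gjs}. They recover a solution from the prices for two matroids by means of matroid kernels, and leave the case of more matroids open. We add a recovery rule for any number of matroids, a potential that lets the fractional point move after prices have been set, and a coloring step for the case in which it cannot move.

\section{Preliminary: Matroids and Colorings}

We write $x(S)=\sum_{e\in S}x_e$, and $\one_S$ for the indicator vector of $S$. A matroid $M$ on $E$ with rank function $r$ has the polytope
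\[
P(M)=\{z\in\R^E:\ z\ge0,\ z(S)\le r(S)\text{ for all }S\subseteq E\}.
\]
We put $\spn(S)=\{e: r(S+e)=r(S)\}$. A set $S$ is \emph{tight} for $z$ if $z(S)=r(S)$. We use the following known facts; see \cite{schrijver} for background on the first two.
\begin{itemize}
\item[(F1)] The supports obeying the budgets of a laminar family are the independent sets of a matroid. Its polytope is given by $0\le z\le1$ and the inequalities $z(g)\le s^g$.
\item[(F2)] For $z\in P(M)$, the tight sets are closed under union and intersection. Given a rank oracle, a maximal chain of tight sets can be found in polynomial time by submodular minimization. So can the longest step from $z$ inside $P(M)$ in a given direction \cite{nagano}.
\item[(F3)] A graph of maximum degree at most $\Delta$ has a proper coloring with $\Delta+1$ colors. By Brooks' theorem $\Delta$ colors suffice, unless a component is $K_{\Delta+1}$, or $\Delta=2$ and a component is an odd cycle. These colorings can be found in polynomial time \cite{lovasz}.
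\item[(F4)] Let $\mathcal I$ be a set family closed under taking subsets, and let $y\ge0$ be rational. Suppose that a polynomial-time algorithm finds, for every rational $c\ge0$, a set $I\in\mathcal I$ with $c(I)\ge\langle c,y\rangle$. Then $y$ can be written in polynomial time as a convex combination of vectors $\one_I$ with $I\in\mathcal I$ \cite{cv,ls}.
\end{itemize}
Running times refer to rational inputs. The inequalities hold for all real inputs.

\section{Projection Operator}

This section states the results and the algorithm. The proofs are in the supplementary material.

\subsection{LP Relaxation}

Let $v_I$ agree with $v$ on $I$ and vanish elsewhere, and put $c_e=v_e^2$. Then $\|v-v_I\|^2=\|v\|^2-c(I)$. As in \cite[Lemma~1]{yang}, solving \eqref{eq:proj} therefore means maximizing $c(I)$ over the supports that obey the budgets. The relaxation is
\begin{equation}\label{eq:lp}
\LP(v)=\max\{\langle c,x\rangle:\ x\in[0,1]^p,\ x(g)\le s^g\text{ for all }g\in\G\}.
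\end{equation}

\begin{theorem}\label{thm:proj}
Let $d\ge2$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\G$ has $d$ local views, and $\alpha=d-1$;
\item[(b)] $\G\setminus\{[p]\}$ has overlap at most $d$, and $\alpha$ is its constant from Definition~\ref{def:obs}.
\end{itemize}
Then for every feasible point $x$ of \eqref{eq:lp}, the point $x/\alpha$ is a convex combination of feasible integer points. For every $v$, a deterministic polynomial-time algorithm finds $I$ with $v_I\in\Omega$ and
\[
\LP(v)/\alpha\ \le\ \|v_I\|^2\ \le\ \|\proj_\Omega(v)\|^2\ \le\ \LP(v).
\]
\end{theorem}

For TVCS we have $\alpha=1$. Thus all vertices are integer and $v_I$ is an exact projection, which is \cite[Theorem~2]{yang}. For $d\ge3$ the theorem controls the retained energy, and gives a head approximation in the sense of \cite{his}. It does not give a multiplicative bound on the distance $\|v-v_I\|$.

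Theorem~\ref{thm:proj} rests on a more general statement. Let $M_1,\dots,M_m$ be matroids on $E_1,\dots,E_m\subseteq[p]$, given by their rank functions $r_i$. Call $I\subseteq[p]$ \emph{feasible} if $I\cap E_i$ is independent in $M_i$ for every $i$, and put
\[
P=\{x\in[0,1]^p:\ x|_{E_i}\in P(M_i)\text{ for all }i\}.
\]

\begin{theorem}\label{thm:main}
Let $E_1,\dots,E_m$ have overlap at most $d$, where $d\ge2$, and let $\alpha$ be as in Definition~\ref{def:obs}. Given $x\in P$ and $c\in\R^p$, the algorithm below finds in polynomial time a feasible set $I$ with
\[
\alpha\,c(I)\ge\langle c,x\rangle .
\]
In particular, the LP relaxation of weighted $d$-matroid intersection has integrality gap at most $d-1$.
\end{theorem}

The last sentence follows because a $d$-obstruction needs at least $d^2-d+1>d$ sets $E_i$.

\subsection{Rounding Algorithm}

We first add free matroids on single coordinates until each coordinate lies in exactly $d$ ground sets. This changes neither $P$ nor the feasible sets. It creates no obstruction, because every edge or line of an obstruction has $d\ge2$ elements. Write $N(e)=\{i:e\in E_i\}$.

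\paragraph{State.}
The algorithm keeps an \emph{active set} $R$ and one point $z^i\in P(M_i)$ for each matroid. For $e\in R$, the $d$ copies $z^i_e$ have a common value, denoted $x_e$. For $e\notin R$ the copies may differ, and each has a \emph{price} $\pi^i_e\ge0$. Initially $R=[p]$ and $z^i=x|_{E_i}$.

For $\theta\ge0$, $e\in R\cap E_i$ and $I\subseteq R-e$, define
\[
D^i_\theta=\{f\in E_i\setminus R:\ \pi^i_f>\theta\},\qquad
t_i(e\mid I)=\int_0^\infty \one\big[e\in\spn_i\big(D^i_\theta\cup(I\cap E_i)\big)\big]\,d\theta .
\]
The indicator equals $1$ exactly when $\theta<t_i(e\mid I)$. Hence $t_i(e\mid I)$ is $0$, a price, or $\infty$. It is nondecreasing in $I$.

\paragraph{Blocks.}
For each $i$, take a maximal chain $\emptyset=T_0\subsetneq\dots\subsetneq T_k$ of sets tight for $z^i$. Its \emph{layers} are the sets $L_j=T_j\setminus T_{j-1}$. If $L_j\cap R\ne\emptyset$ and $z^i(L_j\setminus R)=0$, we call $L_j\cap R$ a \emph{block} of $M_i$. Blocks of different matroids are counted separately, even if they are equal as sets. The \emph{block system}, in the unknown $\xi\in\R^R$, is
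\begin{equation}\label{eq:block}
\xi(B)=0\quad\text{for every block }B\text{ of every matroid}.
\end{equation}

\paragraph{Forward pass.}
While $R\ne\emptyset$, perform the first of these steps that applies.
\begin{enumerate}
\item \emph{Discard.} If some $e\in R$ has $x_e=0$, remove it from $R$ and give its copies price $0$.
\item \emph{Retire.} If some $e\in R$ has $x_e\ge1/(d-1)$, compute
\begin{equation}\label{eq:price}
\gamma_e=\Big(c_e-\sum_{i\in N(e)}t_i(e\mid\emptyset)\Big)_+,\qquad
\pi^i_e=t_i(e\mid\emptyset)+\gamma_e\quad(i\in N(e)),
\end{equation}
and then remove $e$ from $R$. The points $z^i$ do not change.
\item \emph{Move.} If \eqref{eq:block} has a nonzero solution, move the points $z^i$ as described in Lemma~\ref{lem:move}.
\item \emph{Color.} Otherwise, join two active coordinates when they share a block. Color this graph by (F3) with $\Delta=d(d-1)$, using $\Delta$ colors if there is no exceptional component. Then end the pass.
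\end{enumerate}

\paragraph{Backward pass.}
If the forward pass ended with $R=\emptyset$, start from $I=\emptyset$. Otherwise start from the set that maximizes the function $F$ in \eqref{eq:F} below, among the color classes and $\emptyset$. Then undo the removals from $R$ in reverse order. When a retired coordinate $e$ becomes active again, add it to $I$ if
\begin{equation}\label{eq:test}
\gamma_e>0\quad\text{and}\quad\sum_{i\in N(e)}t_i(e\mid I)\le c_e .
\end{equation}
Only the prices of coordinates removed before $e$ enter this test. Discarded coordinates are never added.

\paragraph{Potentials.}
Each state has an integer objective $F$, defined on feasible sets $I\subseteq R$, and a fractional value $\Phi$:
\begin{align}
F(I)&=c(I)-\sum_i\ell_i(I),&
\ell_i(I)&=\int_0^\infty\!\Big[r_i(D^i_\theta)+|I\cap E_i|-r_i\big(D^i_\theta\cup(I\cap E_i)\big)\Big]d\theta,\label{eq:F}\\
\Phi&=\sum_{e\in R}c_ex_e-\sum_i\sigma_i,&
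\sigma_i&=\int_0^\infty\!\big[r_i(D^i_\theta)-z^i(D^i_\theta)\big]\,d\theta .\notag
\end{align}
Both integrands are nonnegative and vanish for large $\theta$. One can read $\ell_i(I)$ as the total price that $I$ displaces in $M_i$. The proof shows that the backward pass maintains $\alpha F(I)\ge\Phi$. In the initial state, this is the inequality of Theorem~\ref{thm:main}.

\section{Extremal Examples}

In both examples the global budget is $p$ and all other budgets are $1$.

\paragraph{The constant $d-1$ is optimal.}
We recall the classical example. Let $q=d-1$ be a prime power. Take the $q^2$ points of the affine plane $\mathbb F_q^2$ as coordinates, and its $d$ parallel classes of lines as local views. Let $v=\one$. Any two points share a line, so $\|\proj_\Omega(v)\|^2=1$. The point $x=\one/q$ is feasible for \eqref{eq:lp} and has value $d-1$.

\paragraph{Every obstruction breaks the bound $d-1$.}
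Let $Q$ be a $d$-obstruction in $\G\setminus\{[p]\}$ and let $v=\one_Q$. The point $\one_Q/d$ is feasible and has value $|Q|/d$. For $d\ge3$ this value is $d-1+1/d$, while $\|\proj_\Omega(v)\|^2=1$. For $d=2$ it is $|Q|/2$, while $\|\proj_\Omega(v)\|^2=(|Q|-1)/2$.

\medskip
Together with Theorem~\ref{thm:proj}(b), the second example gives a characterization. If $\G\setminus\{[p]\}$ has overlap at most $d$, then
\[
\LP(v)\le(d-1)\|\proj_\Omega(v)\|^2\ \text{ for all $v$ and all budgets}
\iff\text{there is no $d$-obstruction}.
\]
For $d=2$, form the multigraph whose vertices are the groups other than $[p]$, with one edge for each coordinate lying in two of them. Its odd cycles correspond to the obstructions, and it is bipartite exactly for TVCS. So for overlap two, the hypothesis of \cite{yang} is also necessary.

\section{Conclusion}

The integrality theorem for TVCS is the case $d=2$ of a bound $d-1$ that holds for any number of views, any depth of nesting, and arbitrary matroids. Odd cycles and projective planes are the only overlap patterns that violate it. We have not determined the best constant when $d\ge3$ and $d-1$ is not a prime power. It is also open whether the rounding can be done in nearly linear time.

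\newpage
\begin{center}{\Large Supplementary Material}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:main}}

We prove one lemma for each of the steps Retire, Move and Color.

\begin{lemma}\label{lem:retire}
Suppose that $e$ is retired, and mark quantities after this step with a prime.
\begin{itemize}
\item[(i)] We have $\Phi\le\Phi'+(d-1)\gamma_e$.
\item[(ii)] Let $J\subseteq R-e$ be feasible. Put $I=J+e$ if $J$ passes the test \eqref{eq:test}, and $I=J$ otherwise. Then $I$ is feasible and $F(I)\ge F'(J)+\gamma_e$.
\end{itemize}
\end{lemma}

\begin{proof}
Only the $d$ matroids in $N(e)$ are affected, and all sums below run over them. Write $\gamma=\gamma_e$ and $t_i=t_i(e\mid\emptyset)$. Each $t_i$ is finite, since $r_i(\{e\})\ge x_e>0$. The step inserts $e$ into $D^i_\theta$ exactly for $\theta<t_i+\gamma$. This raises $r_i(D^i_\theta)$ by one exactly for $t_i\le\theta<t_i+\gamma$.

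(i) It follows that $\sigma_i'=\sigma_i+\gamma-(t_i+\gamma)x_e$. Using $c_e-\sum_it_i\le\gamma$ and $x_e\ge1/(d-1)$, we get
\[
\Phi-\Phi'=\Big(c_e-\sum_it_i\Big)x_e+d\gamma(1-x_e)\le\gamma\big(d-(d-1)x_e\big)\le(d-1)\gamma .
\]

(ii) Put $\delta_i=t_i(e\mid J)-t_i\in[0,\infty]$. The step raises $r_i(D^i_\theta\cup(J\cap E_i))$ by one exactly for $t_i+\delta_i\le\theta<t_i+\gamma$. Hence $\ell_i'(J)=\ell_i(J)+\gamma-(\gamma-\delta_i)_+$, which gives
\begin{equation}\label{eq:Fchange}
F(J)=F'(J)+\sum_i\min\{\gamma,\delta_i\}.
\end{equation}
If $\gamma=0$, then $I=J$ and we are done. If $\gamma>0$, then $c_e=\gamma+\sum_it_i$, so the test reads $\sum_i\delta_i\le\gamma$.

Suppose that the test fails. Then $\sum_i\min\{\gamma,\delta_i\}\ge\min\{\gamma,\sum_i\delta_i\}=\gamma$, and \eqref{eq:Fchange} gives the claim.

Suppose that it passes. Then every $t_i(e\mid J)$ is finite. As $D^i_\theta=\emptyset$ for large $\theta$, we have $e\notin\spn_i(J\cap E_i)$, so $J+e$ is feasible. The definitions give $\ell_i(J+e)=\ell_i(J)+t_i(e\mid J)$. Since every $\delta_i\le\gamma$, equation \eqref{eq:Fchange} yields
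\[
F(J+e)=F(J)+\gamma-\sum_i\delta_i=F'(J)+\gamma.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:move}
Suppose that $x_e>0$ for all $e\in R$ and that \eqref{eq:block} has a solution $\xi\ne0$. Then $z=(z^i)_i$ can be moved inside $\prod_iP(M_i)$ so that the copies of each active coordinate stay equal, $\Phi$ does not decrease, and the smallest face containing $z$ drops in dimension.
\end{lemma}

\begin{proof}
Fix $i$ and its chain. We first check that every tight set $T$ is a union of layers. The set $T\cup T_k$ is tight, so $T\subseteq T_k$ by maximality. For each $j$, the tight set $T_{j-1}\cup(T\cap T_j)$ lies between $T_{j-1}$ and $T_j$, so it equals one of them. Thus $T$ contains $L_j$ or misses it.

Define $\xi^i\in\R^{E_i}$ to agree with $\xi$ on $R\cap E_i$. If a layer $L$ meets $R$ but gives no block, it contains some $f\notin R$ with $z^i_f>0$. Choose one such $f$ and put $\xi^i_f=-\xi(L\cap R)$. Set all other entries to zero.

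Now $\xi^i$ sums to zero on every layer, and hence on every tight set. It also vanishes wherever $z^i$ does. Therefore $z^i\pm\varepsilon\xi^i\in P(M_i)$ for small $\varepsilon>0$.

So the nonzero direction $(\xi^i)_i$ is parallel to the smallest face containing $z$, and it keeps active copies equal. The function $\Phi$ is affine along it. Choose the sign for which $\Phi$ does not decrease, and take the longest step that stays in the bounded polytope $\prod_iP(M_i)$. The endpoint lies in a proper face of the previous face.
\end{proof}

\begin{lemma}\label{lem:color}
Suppose that $R\ne\emptyset$, that $0<x_e<1/(d-1)$ for all $e\in R$, and that \eqref{eq:block} has only the zero solution. Then the Color step is well defined and all color classes are feasible. Moreover, $\alpha F(I)\ge\Phi$ for some $I$ that is a color class or is empty.
\end{lemma}

\begin{proof}
\emph{1) The blocks are regular.} A block $B=L_j\cap R$ of $M_i$ has $x(B)=r_i(T_j)-r_i(T_{j-1})$, which is a positive integer. Hence $|B|\ge d$. Blocks of one matroid are disjoint, so each active coordinate lies in at most $d$ blocks. If there are $b$ blocks, then
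\[
db\le\sum_B|B|\le d|R|.
\]
Since \eqref{eq:block} has only the zero solution, $b\ge|R|$, and equality holds throughout. So every block has exactly $d$ elements, and every $e\in R$ lies in a block of $M_i$ for each $i\in N(e)$.

Next, $x(B)<d/(d-1)\le2$ forces $x(B)=1$. Thus $(x_e-1/d)_{e\in R}$ solves \eqref{eq:block}, and $x_e=1/d$ for all $e\in R$.

\medskip
\emph{2) At most $d\alpha$ colors are used.} By part 1, the graph has maximum degree at most $\Delta=d(d-1)$. We have $d\alpha=\Delta+1$ if there is an obstruction and $d\alpha=\Delta$ otherwise. It therefore suffices to show that an exceptional component $Q$ in (F3) yields an obstruction.

Let $d\ge3$, so that $Q$ is a clique on $d(d-1)+1$ coordinates. Each of them lies in $d$ blocks of size $d$, all contained in $Q$. Hence any two lie in exactly one common block, and these blocks are the lines of a projective plane of order $d-1$. Any two lines meet, so they belong to different matroids. Every element of $E_i\cap Q$ lies in a block of $M_i$. Thus each nonempty $E_i\cap Q$ is a single line, and $Q$ is an obstruction.

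Let $d=2$, so that $Q$ is an odd cycle. Regard each coordinate as an edge joining its two matroids. The blocks along $Q$ trace a closed walk of odd length in this loopless multigraph. The multigraph therefore has an odd cycle, whose edges form an obstruction.

\medskip
\emph{3) The color classes are feasible.} Adding empty classes if necessary, call them $I_1,\dots,I_{d\alpha}$. Fix a matroid and drop its index. Let $e$ lie in the block of layer $j$. Then
\[
r(T_{j-1}+e)\ge z(T_{j-1})+x_e>r(T_{j-1}),\qquad r(T_j)=r(T_{j-1})+1 .
\]
So $e\notin\spn(T_{j-1})$, and $T_{j-1}+e$ spans $T_j$. The elements of $I_h\cap E$ lie in distinct blocks. When they are listed in the order of their layers, none is spanned by its predecessors. Hence $I_h\cap E$ is independent.

\medskip
\emph{4) The displaced prices are small.} For the same matroid, fix $\theta$ and put $D=D_\theta$. Call the block of layer $j$ \emph{absorbed} if $T_j\subseteq\spn(D\cup T_{j-1})$, and let $a$ be the number of absorbed blocks.

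Suppose that $e$ lies in the block of layer $j$ and that this block is not absorbed. Then $e\notin\spn(D\cup T_{j-1})$, because $T_{j-1}+e$ spans $T_j$. So when we add $I_h\cap E$ to $D$ in the order of the layers, only elements of absorbed blocks can fail to raise the rank. There are $da$ such elements over all classes, and thus
\begin{equation}\label{eq:abs}
\sum_h\big[r(D)+|I_h\cap E|-r(D\cup(I_h\cap E))\big]\le da .
\end{equation}

To bound $a$, put $T_{k+1}=E$, $L_{k+1}=E\setminus T_k$ and $\phi_j=r(D\cup T_j)-r(T_j)$. Then $\phi_0=r(D)$ and $\phi_{k+1}=0$. For $1\le j\le k+1$, apply submodularity to $D\cup T_{j-1}$ and $T_j$, and then use the tightness of $T_{j-1}$. This gives
\[
\phi_{j-1}-\phi_j\ \ge\ r\big(T_{j-1}\cup(D\cap L_j)\big)-r(T_{j-1})\ \ge\ z(D\cap L_j).
\]
If layer $j$ gives an absorbed block, then $\phi_{j-1}-\phi_j=1$, whereas $z(D\cap L_j)\le z(L_j\setminus R)=0$. Summing over $j$ yields $r(D)\ge z(D)+a$.

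We substitute this into \eqref{eq:abs} and integrate over $\theta$. The result is $\sum_h\ell_i(I_h)\le d\sigma_i$ for every $i$. Since $x_e=1/d$ on $R$,
\[
\sum_{h=1}^{d\alpha}F(I_h)\ \ge\ c(R)-d\sum_i\sigma_i\ =\ d\,\Phi .
\]
Some $I_h$ therefore has $\alpha F(I_h)\ge\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $p$ removals from $R$, and they do not change $z$. The polytope $\prod_iP(M_i)$ has dimension at most $dp$, so Lemma~\ref{lem:move} allows at most $dp$ moves. Hence the forward pass ends.

We show by backward induction that, in every state, the set $I$ held by the backward pass is feasible and satisfies $\alpha F(I)\ge\Phi$. If the final state has $R=\emptyset$, then $\Phi=-\sum_i\sigma_i\le0=F(\emptyset)$. Otherwise Lemma~\ref{lem:color} applies to it.

A discard changes neither $\Phi$ nor $F(I)$. A move does not change $F$, and $\Phi$ is no larger before the move than after it. For a retirement, Lemma~\ref{lem:retire} and $\alpha\ge d-1$ give
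\[
\alpha F(I)\ \ge\ \alpha F'(J)+\alpha\gamma_e\ \ge\ \Phi'+(d-1)\gamma_e\ \ge\ \Phi .
\]
This completes the induction. In the initial state all sets $D^i_\theta$ are empty, so $F(I)=c(I)$ and $\Phi=\langle c,x\rangle$.

Each step takes polynomial time by (F2), (F3) and Gaussian elimination, and each integral is a sum over at most $p+1$ intervals. It remains to bound the sizes of the numbers. By \eqref{eq:price}, all prices lie in $[0,\|c\|_\infty]$ and are integer combinations of entries of $c$. The system \eqref{eq:block} has $0/1$ coefficients, so $\xi$ can be chosen integral with polynomial bit length. A move then multiplies the common denominator of $z$ by an integer of polynomial bit length, and there are at most $dp$ moves.
\end{proof}

\section{Proof of Theorem~\ref{thm:proj}}

\paragraph{Case (a).}
The family $\G_1\cup\{[p]\}$ is laminar. By (F1), the feasible region of \eqref{eq:lp} is the intersection of $d$ matroid polytopes. For every $x$ in it and every $c\in\R^p$, Theorem~\ref{thm:main} gives a support $I$ that obeys all budgets and has $c(I)\ge\langle c,x/\alpha\rangle$. So no hyperplane separates $x/\alpha$ from the feasible integer points, and $x/\alpha$ lies in their convex hull. Taking $c_e=v_e^2$ and an optimal $x$ gives the algorithm.

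\paragraph{Case (b).}
As in case (a), it suffices to find, for given $x$ and $c$, a support that obeys all budgets and has weight at least $W=\langle c,x\rangle/\alpha$. Let $s$ be the global budget, with $s=p$ if there is none. Call a support \emph{admissible} if it obeys the other budgets.

Regard each group other than $[p]$ as a uniform matroid. By Theorem~\ref{thm:main} and separation, $x/\alpha$ is a convex combination of admissible supports. By (F4), such a combination can be computed. We need not know $\alpha$ for this: we try $d-1$, and restart with the larger constant if a call to the rounding algorithm misses that guarantee.

The combination has mean size at most $s/\alpha$ and mean weight $W$. Maximize the mean weight over mixtures of the same supports, subject to this bound on the mean size. A basic optimal solution uses at most two supports $I$ and $J$, with $|I|\le|J|$. We maintain the following invariant:
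\begin{quote}
$I$ and $J$ are admissible, and some mixture of them has mean size at most $s/\alpha$ and mean weight at least $W$.
\end{quote}
If the mixture uses only one support, return it. If $|J|\le s$, return the heavier of the two. Otherwise $|J|>s$ and $|I|<s/\alpha\le s/(d-1)$. Since all sizes are integers,
\begin{equation}\label{eq:sizes}
|J|\ge s+1\ge(d-1)|I|+2 .
\end{equation}

In each group other than $[p]$, pair elements of $I\setminus J$ with elements of $J\setminus I$ until one kind runs out. The pairs are the edges of a bipartite multigraph on $I\triangle J$ of maximum degree at most $d$. Some component $C$ has $a$ elements of $I$ and $b>a$ elements of $J$. Connectivity gives $a+b-1\le da$. With \eqref{eq:sizes}, this yields
\[
0<b-a\le(d-2)|I|+1<|J|-|I| .
\]
Thus $I\triangle C$ and $J\triangle C$ have sizes strictly between $|I|$ and $|J|$.

Both sets are admissible. Indeed, within a group $g$, each consists of $I\cap J\cap g$, exactly one element of each pair formed in $g$, and some elements left unpaired in $g$. The unpaired elements all come from the same one of $I$ and $J$, so the count is at most $\max\{|I\cap g|,|J\cap g|\}$.

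Represent a support $S$ by the point $(|S|,c(S))$. The two new points have the same midpoint as the points of $I$ and $J$. So one of the new supports, say $K$, lies on or above the segment from $I$ to $J$. The broken line through $I$, $K$ and $J$ then lies on or above that segment. Hence one of the pairs $(I,K)$ and $(K,J)$ satisfies the invariant, and its difference in size is smaller. After at most $p$ repetitions we return the required support. \qed

\end{document}
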